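# The Tails of the Bayesian Bootstrap for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started from a continuous mixing distribution, the Bayesian bootstrap for mixtures of Cui and Walker is a martingale whose weak limit serves as a posterior draw. We show that this convergence does not extend to the tails, and we measure the failure. For scale kernels with a finite absolute logarithmic moment, and any start, we find the almost sure tail index of a draw. This covers the usual step size $\eta_m=1/m$, which is critical, and all step sizes with $m\eta_m\to c\neq1$. For $\eta_m=1/m$, light-tailed kernels and suitably regular starts, we obtain the exact logarithmic asymptotics of the tail. With an exponential kernel and a Pareto start of index $a$, almost every draw has survival function $\exp\{-(a/2+o(1))(\log y)^2/\log\log y\}$. With a normal kernel of variance $\sigma^2$ and a normal start of variance $\tau^2$, the random mixing distribution has the logarithmic tail of a normal with variance $\rho^2$, where $\rho^2(\rho^2+\sigma^2)=\sigma^2\tau^2$.

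**Keywords:** Martingale posterior; Newton's algorithm; Pólya urn; Tail index.

## 1 Introduction

The Bayesian bootstrap [14] can be generated by repeatedly sampling from the current empirical distribution and updating it with the sampled value. Cui and Walker [3] carry this scheme over to the model $p(y)=\int k(y\mid\theta)\,G(d\theta)$ and call it the Bayesian bootstrap for mixture models (BBM). They prove almost sure weak convergence and asymptotic exchangeability. To analyse squared log-returns they use an exponential kernel, a continuous initial estimator $\widehat G$, and updates by Newton's algorithm [13].

We ask how much of $\widehat G$ survives in the limit $G_\infty$. On average all of it does, since $E\,G_\infty=\widehat G$. But for data such as returns one also cares about the tail of an individual draw, and the mean says little about that.

### 1.1 Tails under the point mass kernel

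With a point mass kernel and step size $1/m$, the limit is a Dirichlet process, whose tails are well understood. Doss and Sellke [4] showed that they are far lighter than those of the base measure. For a continuous base measure with unbounded support, their bounds give
$$-\log G_\infty(x,\infty)=\widehat G(x,\infty)^{-1+o(1)}\quad\text{a.s.}\tag{1}$$
Feigin and Tweedie [7] proved that a function $h$ is almost surely $G_\infty$-integrable exactly when $\log(1+|h|)$ is $\widehat G$-integrable. Li, Lin and Dunson [12] showed that many mixtures of normalized random measures have a degenerate tail index. These results rest on independent increments or on stick-breaking, and no such representation is known for the BBM.

### 1.2 Tails under a continuous kernel

The closest work on the continuous case is by Fortini and Petrone [10]. They prove that the predictive densities of Newton's algorithm converge in $L^1$, and they give conditions for absolute continuity of $G_\infty$ and for asymptotic normality of $G_\infty(A)$ on fixed sets. They also point out how little is known explicitly about the law of $G_\infty$. Later work on martingale posteriors [8] treats asymptotic exchangeability [1], normal approximation [9] and calibration [11]. We know of no result on the tails of $G_\infty$.

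Theorem 1 gives the tail index for scale mixtures, for every start. At step size $1/m$ the logarithmic moment threshold of the Dirichlet process reappears, and this step size separates two other regimes. Theorems 2 and 3 give the tail itself at step size $1/m$, for light-tailed kernels and regular starts. Here the analogy with (1) ends. Outside the normal–normal case of Theorem 3, and under the conditions of Theorem 2,
$$-\log G_\infty(x,\infty)\sim\int_0^x\Lambda^{-1}(u(t))\,dt,$$
where $\Lambda$ is the cumulant generating function of the centred location kernel and $u(x)\sim-\log\widehat G(x,x+1]$.

Section 2 sets up the algorithm and Section 3 contains the theorems. Section 4 applies them to the kernels used in [3], and Section 5 discusses their scope.

## 2 The BBM from a general start

Let $n\ge1$ be the sample size and put $G_n=\widehat G$. The data are fixed throughout. Given deterministic step sizes $\eta_m\in(0,1)$, for $m>n$ draw $y_m$ from $p_{m-1}(y)=\int k(y\mid\theta)\,G_{m-1}(d\theta)$ and set
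$$G_m=(1-\eta_m)G_{m-1}+\eta_m\xi_m,\qquad \xi_m(d\theta)=\frac{k(y_m\mid\theta)\,G_{m-1}(d\theta)}{p_{m-1}(y_m)}.\tag{2}$$
The step size of the BBM is $\eta_m=1/m$. Write $P_m$ for the distribution with density $p_m$, and $\mathcal F_m=\sigma(y_{n+1},\dots,y_m)$.

Since $E[\xi_m(A)\mid\mathcal F_{m-1}]=G_{m-1}(A)$, the sequence $(G_m)$ is a measure-valued martingale. It converges weakly almost surely to a random probability measure $G_\infty$, and $G_m(A)=E[G_\infty(A)\mid\mathcal F_m]\to G_\infty(A)$ almost surely for each Borel set $A$ [10, Theorem 3.1]. Let $P_\infty$ be the corresponding mixture. From (2),
$$G_m\ge\widehat G\prod_{j=n+1}^m(1-\eta_j),\tag{3}$$
and the product is $n/m$ when $\eta_j=1/j$. So at any finite time the tail is at least as heavy as that of the start.

For a *location kernel*, an observation is $\theta+Z$, where $Z$ has density $k$. For a *scale kernel* it is $\theta W$, with $\theta,W>0$. Taking logarithms turns the second case into the first and preserves (2), because the Jacobian cancels.

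**Lemma 1.** *Suppose $\eta_j\le c/j$ for all $j>m$, and $\widehat G(A)>0$. Then*
$$\operatorname{Var}(G_\infty(A)\mid\mathcal F_m)\le\frac{c^2G_m(A)}{m},\qquad \Pr\Big(\inf_{l\ge m}G_l(A)<\tfrac12G_m(A)\,\Big|\,\mathcal F_m\Big)\le\frac{4c^2}{m\,G_m(A)}.$$

*Proof.* As $0\le\xi_j(A)\le1$, the $j$th increment of the martingale has conditional variance at most $\eta_j^2G_{j-1}(A)$. Sum over $j>m$, using $\sum_{j>m}j^{-2}\le1/m$, and apply Kolmogorov's maximal inequality. ∎

The following heuristic guides the proofs. Take a location kernel, $\eta_m=1/m$ and $H=-\log k$. The mass near a distant point $x$ starts at $e^{-u(x)}$ and decays like $1/m$ until the imputed sample reaches $x$. It then stabilizes, and the kernel carries later observations further out. An advance of length $z$ therefore adds about $H(z)+u(x)$ to $\log m$. The least cost per unit length is $\inf_z\{H(z)+u(x)\}/z\approx\Lambda^{-1}(u(x))$. Variational descriptions of this kind are familiar for reaction–diffusion fronts [6].

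## 3 Tail index and exact tails

### 3.1 An upper bound for the tail

The first lemma holds for any kernel. Its proof adapts the first moment method with a barrier, as used for branching processes [2]. Under $E_\theta$, let $Y,Y'$ be independent with density $k(\cdot\mid\theta)$.

**Lemma 2.** *Let $c>0$ and suppose $\eta_m\ge c/m$ for all large $m$. Let $f\ge0$ be a finite measurable function with $E_\theta f(Y)<\infty$ for all $\theta$. Put*
$$\Delta(y,\theta)=E_\theta\big(f(y)-f(Y')\big)_+,\qquad \varphi_c(t)=\int_0^te^{(1-c)v}\,dv,$$
*and assume*
$$\int E_\theta\big[\varphi_c(f(Y))\,e^{c\Delta(Y,\theta)}\big]\,\widehat G(d\theta)<\infty.\tag{4}$$
*Then, for each nonnegative $\psi\in L^1(\widehat G)$,*
$$\int\psi(\theta)\exp\{cE_\theta f(Y)\}\,G_\infty(d\theta)<\infty\quad\text{a.s.}$$

*Proof.* Choose $n_0\ge n$ such that $\eta_m\ge c/m$ for $m>n_0$, and let $C=(n_0+1)^c$. For $B>0$ define
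$$f_B=(f-B)_+,\qquad T_B=\inf\{m>n:f_B(y_m)>\log m\},\qquad q_m(\theta)=\Pr\nolimits_\theta(f_B(Y)>\log m).$$
Consider the measures $\nu_m(A)=E[G_m(A);T_B>m]$. Integrating (2) against $p_{m-1}$ over $\{y:f_B(y)\le\log m\}$ gives
$$\nu_m(d\theta)\le\{1-\eta_m+\eta_m(1-q_m(\theta))\}\,\nu_{m-1}(d\theta)\le e^{-\eta_mq_m(\theta)}\,\nu_{m-1}(d\theta).$$
For $t\ge0$ we have
$$\sum_{n_0<j<m}\frac{1(\log j<t)}{j}\ge\min(t,\log m)-\log(n_0+1).$$
Substituting $t=f_B(Y')$ and taking expectations, we obtain
$$\nu_{m-1}(d\theta)\le C\exp\{-cE_\theta\min(f_B(Y'),\log m)\}\,\widehat G(d\theta).\tag{5}$$

The exponential in (5) equals $m^{-c}\exp\{cE_\theta(\log m-f_B(Y'))_+\}$. If $f_B(y)>\log m$, this is at most $m^{-c}e^{c\Delta(y,\theta)}$, because $t\mapsto(t-B)_+$ is nondecreasing and 1-Lipschitz. Also $\sum_{2\le m<e^t}m^{-c}\le\varphi_c(t)$. Therefore
$$\Pr(T_B<\infty)=\sum_{m>n}\int q_m\,d\nu_{m-1}\le C\int E_\theta\big[\varphi_c(f_B(Y))\,e^{c\Delta(Y,\theta)}\big]\,\widehat G(d\theta).$$
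By (4) and dominated convergence, this tends to zero as $B\to\infty$.

Letting $m\to\infty$ in (5) gives
$$E[G_\infty(d\theta);T_B=\infty]\le Ce^{cB}\exp\{-cE_\theta f(Y)\}\,\widehat G(d\theta).$$
So the integral in the conclusion is almost surely finite on $\{T_B=\infty\}$. Now let $B\to\infty$. ∎

### 3.2 The tail index

For a distribution $F$ on $(0,\infty)$, the tail index is
$$\alpha(F)=\sup\Big\{s\ge0:\int y^s\,F(dy)<\infty\Big\}=\liminf_{y\to\infty}\frac{-\log F(y,\infty)}{\log y}.$$

**Theorem 1.** *Consider a scale kernel with $E|\log W|<\infty$. Let $\kappa$ be the tail index of $W$, let $\widehat G$ be arbitrary, and put $a=\alpha(\widehat G)$. Almost surely, $\alpha(P_m)=\min(\kappa,a)$ for every finite $m$, while*
$$\alpha(P_\infty)=\begin{cases}\min\{\kappa,\ a/(1-c)\}&\text{if }m\eta_m\to c\in[0,1),\\[2pt] \kappa&\text{if }\eta_m=1/m\text{ and }\int(\log\theta)_+\,d\widehat G<\infty,\\[2pt] 0&\text{if }\eta_m=1/m\text{ and }\int(\log\theta)_+\,d\widehat G=\infty,\\[2pt] \kappa&\text{if }m\eta_m\to c\in(1,\infty].\end{cases}$$

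*Proof.* Moments of $\theta W$ factorize, so $\alpha(P_m)=\min\{\kappa,\alpha(G_m)\}$ for $m\le\infty$. We may therefore assume $\kappa>0$. Since $E\,G_m=\widehat G$, we have $\alpha(G_m)\ge a$ for $m\le\infty$, and (3) gives equality for finite $m$. From now on we use the logarithmic scale, with $Z=\log W$, so that moments become exponential moments.

*Lower bounds on the index.* Fix $0<s<\kappa$, and apply Lemma 2 with $f(y)=ry_+$. We have
$$f(\theta+Z)\le r(\theta_++Z_+),\qquad \Delta(\theta+Z,\theta)\le r(Z_++E|Z|),\qquad E_\theta f(Y)\ge r(\theta+EZ).$$

- If $c\in(0,1)$ and $s<a/(1-c)$, choose $c'\in(0,c)$ with $(1-c')s<a$. Use the lemma with $c'$, $r=s$ and $\psi=e^{(1-c')s\theta}$. The integrand in (4) is at most a constant times $e^{(1-c')s\theta_+}e^{sZ_+}$.
- If $\eta_m=1/m$ and $\int\theta_+\,d\widehat G<\infty$, use $r=s$ and $\psi=1$. The integrand is at most a constant times $(\theta_++Z_+)e^{sZ_+}$.
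- If $c>1$, choose $c'\in(1,c)$, and use $r=s/c'$ and $\psi=1$. Now $\varphi_{c'}$ is bounded, and the integrand is at most a constant times $e^{sZ_+}$.

In each case (4) holds, and we conclude that $\int e^{s\theta}\,dG_\infty<\infty$ almost surely. For $c=0$ we already know that $\alpha(G_\infty)\ge a$.

*Upper bound when $c<1$.* We may assume $a<\infty$. Take $c<c'<1$ and $a<a'<a''$. There are $x_j\to\infty$ such that $A_j=(x_j,\infty)$ satisfies $\widehat G(A_j)\ge e^{-a'x_j}$. By (3), $G_m\ge b\,m^{-c'}\widehat G$ for a constant $b>0$. With $m_j=\lceil\exp\{a''x_j/(1-c')\}\rceil$ we get
$$m_jG_{m_j}(A_j)\ge b\,e^{(a''-a')x_j}\to\infty.$$
By Lemma 1, the event $G_\infty(A_j)\ge1/m_j$ has probability tending to one, so it occurs infinitely often almost surely. Hence $\alpha(G_\infty)\le a''/(1-c')$. Let $a''\downarrow a$ and $c'\downarrow c$.

*Upper bound when $\eta_m=1/m$ and $\int\theta_+\,d\widehat G=\infty$.* Fix $r>0$ and $0<s<\kappa$. We have $\int y_+\,dP_n=\infty$ and $P_m\ge(n/m)P_n$. The conditional Borel–Cantelli lemma then shows that $y_m>(2/r+2/s)\log m$ infinitely often. On the other hand,
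$$E\,\xi_m\{\theta:y_m-\theta>(2/s)\log m\}=\Pr(Z>(2/s)\log m)\le m^{-2}Ee^{sZ},$$
so these $\xi_m$-probabilities tend to zero almost surely. With $A_m=((2/r)\log m,\infty)$, it follows that $\xi_m(A_m)\ge1/2$ infinitely often.

At such a time $G_m(A_m)\ge1/(2m)$, and Lemma 1 gives $E[G_\infty(A_m)^2\mid\mathcal F_m]\le3G_m(A_m)^2$. By the Paley–Zygmund inequality, $G_\infty(A_m)\ge1/(4m)$ with conditional probability at least $1/12$. On this event $\int e^{r\theta}\,dG_\infty\ge m/4$.

Thus, for each $L$, the event $D_L=\{\int e^{r\theta}\,dG_\infty\le L\}$ satisfies $\Pr(D_L\mid\mathcal F_m)\le11/12$ infinitely often. Lévy's zero–one law gives $\Pr(D_L)=0$. As $L$ and $r$ are arbitrary, $\alpha(G_\infty)=0$. ∎

### 3.3 A lower bound for the tail

For the rest of this section, $\eta_m=1/m$ and the kernel is a location kernel. Put $S_m=mG_m$, so that $S_m=S_{m-1}+\xi_m$. The next lemma bounds the time needed to pass mass along a chain of intervals.

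**Lemma 3.** *Let $k$ be bounded. Fix $\delta\in(0,1)$, put $\beta=(1-\delta)^2$, and choose $D>0$ with $\Pr(|Z|\le D)\ge1-\delta$. Let $x_0<x_1<\cdots$ be such that the intervals $I_j=(x_j,x_j+1]$ satisfy $\widehat G(I_j)>0$, and suppose that*
$$\ell_j=\inf\{k(z):|z-(x_j-x_{j-1})|\le D+1\}>0\qquad(j\ge1).$$
*Then almost surely, as $j\to\infty$,*
$$-\log G_\infty(I_j)\le O(1)+\sum_{i=1}^j\Big[\log\frac{4\|k\|_\infty}{\delta\,\ell_i}+\frac1\beta\log\frac{i^4}{\widehat G(I_i)}\Big].\tag{6}$$

*Proof.* Fix $J\ge2$. The increments of $S_m(I_J)$ lie in $[0,1]$, and their conditional means have a divergent sum by (3). So $S_m(I_J)\to\infty$ almost surely, by the conditional Borel–Cantelli lemma for bounded variables [5]. Choose an integer $m_J\ge n$ with $\Pr(S_{m_J}(I_J)<J^2)\le J^{-2}$. For $j>J$ define the deterministic times
$$M_j=\Big\lceil\frac{\|k\|_\infty\,m_{j-1}}{\delta\,\ell_j}\Big\rceil,\qquad m_j=\Big\lceil M_j\big\{j^4/\widehat G(I_j)\big\}^{1/\beta}\Big\rceil.$$
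Let $\mathcal E_j$ be the event that $G_m(I_j)\ge1/m_j$ for all $m\ge m_j$. Lemma 1 gives
$$\Pr\big(\mathcal E_j^c,\ S_{m_j}(I_j)\ge j^2\big)\le4j^{-2}\qquad(j\ge J).\tag{7}$$

Fix $j>J$ and $m\ge M_j$. Let $\mathcal B_m\in\mathcal F_m$ be the event that $G_l(I_{j-1})\ge1/m_{j-1}$ for $m_{j-1}\le l\le m$. These events decrease in $m$ and contain $\mathcal E_{j-1}$. On $\mathcal B_m$ we have $p_m\ge\ell_j/m_{j-1}$ throughout $I^*=[x_j-D,\,x_j+1+D]$. The probability density
$$g_m(y)=\frac1{G_m(I_j)}\int_{I_j}k(y-\theta)\,G_m(d\theta)$$
is bounded by $\|k\|_\infty$ and gives mass at least $1-\delta$ to $I^*$. Moreover,
$$S_{m+1}(I_j)\ge S_m(I_j)(1+X),\qquad X=\frac{g_m(y_{m+1})\,1(y_{m+1}\in I^*)}{m\,p_m(y_{m+1})}.$$
On $\mathcal B_m$ we have $0\le X\le\delta$ and $E[X\mid\mathcal F_m]\ge(1-\delta)/m$. Since $(1+X)^{-1}\le1-(1-\delta)X$ in this range,
$$E\big[S_{m+1}(I_j)^{-1};\mathcal B_{m+1}\big]\le(1-\beta/m)\,E\big[S_m(I_j)^{-1};\mathcal B_m\big].$$
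Iterating from $M_j$ to $m_j$, and using $S_{M_j}(I_j)\ge\widehat G(I_j)$, we get
$$E\big[S_{m_j}(I_j)^{-1};\mathcal E_{j-1}\big]\le\frac{(M_j/m_j)^\beta}{\widehat G(I_j)}\le j^{-4}.$$

Markov's inequality and (7) now give $\Pr(\mathcal E_{j-1}\setminus\mathcal E_j)\le5j^{-2}$. Also $\Pr(\mathcal E_J^c)\le5J^{-2}$. So, with probability at least $1-5\sum_{j\ge J}j^{-2}$, we have $G_\infty(I_j)\ge1/m_j$ for every $j\ge J$. Each ceiling costs a factor of at most two, so $\log m_j-\log m_{j-1}$ is at most the $j$th summand in (6). Let $J\to\infty$. ∎

### 3.4 Exact tails

The two bounds match under the following conditions. Write $H=-\log k$.

**(A.1)** The density $k$ is bounded and has mean zero. It is positive and nonincreasing on some half-line $[z_0,\infty)$, and $\Lambda(t)=\log Ee^{tZ}$ is finite for all $t\ge0$.

**(A.2)** As $x\to\infty$, $-\log\widehat G(x,x+1]\sim u(x)$, where $u:[0,\infty)\to[0,\infty)$ is nondecreasing and regularly varying with index $\gamma>0$.

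Under (A.1), $\Lambda$ is a convex increasing bijection of $[0,\infty)$ with $\Lambda(t)/t\to\infty$. Define
$$\lambda(x)=\Lambda^{-1}(u(x)),\qquad V(x)=\int_0^{x_+}\lambda(t)\,dt.$$
The last condition says that the kernel's own tail is negligible.

**(A.3)** $V(x)=o(H(x))$ as $x\to\infty$.

**Theorem 2.** *Let $\eta_m=1/m$ and assume (A.1)–(A.3). Almost surely, as $x\to\infty$,*
$$-\log G_\infty(x,\infty)\sim-\log P_\infty(x,\infty)\sim V(x).$$

*Proof.* The function $V$ is convex, $\lambda\to\infty$, and $\lambda=o(u)$. Since $\Lambda^{-1}$ is concave and vanishes at zero, for every $b\ge1$,
$$\lambda(bx)\le(b^\gamma+o(1))\lambda(x),\qquad V(bx)\le(b^{\gamma+1}+o(1))V(x).\tag{8}$$
In particular $x\lambda(x)\le V(2x)=O(V(x))$. By (8) and (A.3), $V(bz)\le H(z)/2$ for large $z$, and $H(z)/z\to\infty$. Hence
$$Ee^{V(bZ)}<\infty\quad\text{for every }b>0.\tag{9}$$

*Upper bound for the tails.* Fix $\varepsilon\in(0,1)$. We check (4) with $c=1$ and $f=(1-\varepsilon)V$. Put
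$$\Phi(\theta)=E\big[f(\theta+Z)\,e^{\Delta(\theta+Z,\theta)}\big].$$
Since $\Delta(y,\theta)\le f(y)$ and $2V(y)\le V(2y)$, the quantity inside the expectation is at most $e^{V(2\theta+2Z)}$. By (9), $\Phi$ is bounded on every half-line $(-\infty,\theta_0]$. For $\theta\ge0$, convexity gives the sharper bound
$$\Delta(\theta+Z,\theta)\le f(\theta+Z_+)-f(\theta)+\lambda(\theta)E|Z|.\tag{10}$$

Choose $\delta\in(0,1)$ with $(1-\varepsilon)(1+\delta)^\gamma<1-\varepsilon/2$, and let $\theta$ be large. The event $\{Z>\delta\theta\}$ contributes at most $E\exp V(2(1+1/\delta)Z)=O(1)$ to $\Phi(\theta)$. On its complement, $f(\theta+Z)\le V(2\theta)$, and (8) gives
$$f(\theta+Z_+)-f(\theta)\le(1-\varepsilon/2)\lambda(\theta)Z_+.$$
By convexity of $\Lambda$, we have $\Lambda((1-\varepsilon/2)\lambda(\theta))\le(1-\varepsilon/2)u(\theta)$. Thus, for large $\theta$,
$$\Phi(\theta)\le O(1)+V(2\theta)\,e^{\lambda(\theta)E|Z|}\big(1+e^{(1-\varepsilon/2)u(\theta)}\big)\le e^{(1-\varepsilon/3)u(\theta)}.$$
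The last step uses $\lambda=o(u)$ and $\log V(2\theta)=o(u(\theta))$. Summing over unit intervals with (A.2) shows that $\Phi\in L^1(\widehat G)$.

Jensen's inequality gives $E_\theta f(Y)\ge f(\theta)$. Lemma 2 with $\psi=1$ therefore yields
$$G_\infty(x,\infty)=O\big(e^{-(1-\varepsilon)V(x)}\big)\quad\text{a.s.}$$
For any $\delta'\in(0,1)$,
$$P_\infty(x,\infty)\le G_\infty((1-\delta')x,\infty)+\Pr(Z>\delta'x),$$
and the last term is $O(e^{-V(x)})$ by (9). Letting $\varepsilon,\delta'\downarrow0$ and using (8), we find that both tails are at most $e^{-(1-o(1))V(x)}$.

*Lower bound for the tails.* By the definition of $\lambda$,
$$e^{u(x)}\le1+\int_0^\infty e^{(\lambda(x)+1)z-H(z)}\,e^{-z}\,dz.$$
So for large $x$ there is $z(x)>0$ such that
$$H(z(x))+u(x)\le(\lambda(x)+1)\,z(x)+1.\tag{11}$$
Since $H$ is bounded below and $\lambda=o(u)$, we have $z(x)\to\infty$. We also have $z(x)=o(x)$. Otherwise, along a sequence with $z=z(x)\ge\varepsilon x$, (11) and (8) would give $H(z)\le(\lambda(z/\varepsilon)+1)z=O(V(z))$, contradicting (A.3).

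Take $\delta,\beta,D$ as in Lemma 3, choose $x_0$ large, and set
$$x_j=x_{j-1}+z(x_{j-1})-D-1.$$
Then $x_j\ge j$, $x_j/x_{j-1}\to1$, and $\ell_j=k(z(x_{j-1}))$ by monotonicity of $k$. By (A.2), $-\log\widehat G(I_j)\sim u(x_{j-1})$ and $\log j=o(u(x_{j-1}))$. Hence (11) bounds the $j$th summand in (6) by
$$(\beta^{-1}+o(1))\,\lambda(x_{j-1})(x_j-x_{j-1})\le(\beta^{-1}+o(1))\{V(x_j)-V(x_{j-1})\}.$$
Summing gives $-\log G_\infty(I_j)\le(\beta^{-1}+o(1))V(x_j)$ almost surely.

For $x_{j-1}<x\le x_j$ we have $G_\infty(x,\infty)\ge G_\infty(I_j)$, and $V(x_j)\sim V(x)$ by (8). Letting $\delta\downarrow0$ proves the bound for $G_\infty$. Finally, $P_\infty(x,\infty)\ge\Pr(Z\ge0)\,G_\infty(x,\infty)$. ∎

Condition (A.3) fails for a normal kernel with a normal start. The optimal steps are then proportional to $x$, and the answer takes a different form.

**Theorem 3.** *Let $\eta_m=1/m$, let $Z\sim\mathrm N(0,\sigma^2)$, and suppose $-\log\widehat G(x,x+1]\sim x^2/(2\tau^2)$. Define $\rho>0$ by $\rho^2(\rho^2+\sigma^2)=\sigma^2\tau^2$. Almost surely, as $x\to\infty$,*
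$$-\log G_\infty(x,\infty)\sim\frac{x^2}{2\rho^2},\qquad -\log P_\infty(x,\infty)\sim\frac{x^2}{2(\rho^2+\sigma^2)}.$$

*Proof.* Put $v=\rho^2+\sigma^2$, so that $1/v+1/\tau^2=1/\rho^2$.

For the upper bound on the tail of $G_\infty$, take $f(y)=by_+^2/2$ with $0<b<1/v$, and define $\Phi$ as before. It is bounded for $\theta\le0$, because $\Delta(\theta+Z,\theta)\le f(\theta+Z)\le bZ_+^2/2$ and $b\sigma^2<1$. For $\theta\ge0$, as in (10),
$$\Delta(\theta+Z,\theta)\le b\theta Z_++bZ_+^2/2+b\theta E|Z|.$$
A Gaussian integral then gives
$$\log\Phi(\theta)\le\frac{b^2\sigma^2}{1-b\sigma^2}\,\frac{\theta^2}2+O(1+\theta).$$
The coefficient $b^2\sigma^2/(1-b\sigma^2)$ increases with $b$ and equals $1/\tau^2$ at $b=1/v$. So (4) holds. Lemma 2 with $\psi=e^{b'\theta_+^2/2}$, where $0<b'<1/\tau^2$, together with Jensen's inequality, gives
$$\int e^{(b+b')\theta_+^2/2}\,dG_\infty<\infty\quad\text{a.s.}$$
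The sum $b+b'$ can be taken arbitrarily close to $1/\rho^2$.

For the lower bound, put $q=\rho^2/v$ and apply Lemma 3 to $x_j=x_0q^{-j}$, with $x_0$ large. Here $-\log\ell_j\sim(1-q)^2x_j^2/(2\sigma^2)$. Summing the geometric series in (6) and letting $\delta\downarrow0$, we obtain
$$\limsup_{j\to\infty}\frac{-\log G_\infty(I_j)}{x_j^2/2}\le\frac{(1-q)^2/\sigma^2+1/\tau^2}{1-q^2}=\frac1{\rho^2}.$$
Apply this to the $L$ chains starting from $x_0q^{-l/L}$, $0\le l<L$. Consecutive points of their union have ratio $q^{-1/L}$. Monotonicity of the tail and $L\to\infty$ give the result for $G_\infty$.

For $P_\infty$, use
$$P_\infty(x,\infty)\ge G_\infty(qx,\infty)\Pr(Z>(1-q)x),\qquad \frac{q^2}{\rho^2}+\frac{(1-q)^2}{\sigma^2}=\frac1v.$$
Conversely, the tail of $G_\infty$ implies $\log\int e^{t\theta}\,dG_\infty\le(\rho^2+o(1))t^2/2$ as $t\to\infty$. Chernoff's bound with $t=x/v$ gives the matching upper bound. ∎

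## 4 Illustrations

We take $\eta_m=1/m$ throughout this section. For the exponential and normal kernels, $k(y\mid\theta)$ is bounded in $\theta$ at each observation (a positive one, in the exponential case). A Newton estimator $\widehat G$ computed with steps less than one therefore has a density, relative to the initial guess, that is bounded above and away from zero. So the conditions below hold for $\widehat G$ whenever they hold for the initial guess, whatever the data.

### 4.1 Exponential mixtures

Let $k(y\mid\theta)=e^{-y/\theta}/\theta$, the kernel used in [3] for squared log-returns.

**Corollary 1.** *Suppose $\widehat G(t,et]=t^{-a+o(1)}$ with $0<a<\infty$, as for a Pareto or inverse gamma start. Almost surely, every $P_m$ has tail index $a$, but*
$$-\log P_\infty(y,\infty)\sim\frac{a\,(\log y)^2}{2\log\log y}.$$
*For $s\ge1$, the Wasserstein distance of order $s$ between $P_m$ and $P_\infty$ tends to zero almost surely if $\int\theta^s\,d\widehat G<\infty$. Otherwise it is almost surely infinite for every $m$.*

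*Proof.* The first claim is in Theorem 1. On the logarithmic scale take $Z=\log W+\gamma_E$, where $\gamma_E$ is Euler's constant. This centring only shifts the observations. Then
$$\Lambda(t)=\log\Gamma(1+t)+\gamma_Et\sim t\log t,\qquad u(x)=ax.$$
So $\lambda(x)\sim ax/\log x$ and $V(x)\sim ax^2/(2\log x)$. Since $H$ grows exponentially, Theorem 2 applies.

If $\int\theta^s\,d\widehat G<\infty$, the $s$th moments of $P_m$ form a martingale closed by that of $P_\infty$. They converge, which together with weak convergence gives Wasserstein convergence. Otherwise $P_m$ has infinite $s$th moment by (3), while $P_\infty$ has all moments. ∎

Thus the weak convergence in [3], which [10] strengthens to total variation, cannot be strengthened to cover moments of order above $a$. The example also shows that almost sure $G_\infty$-integrability of $h$ does not imply $\int h\,dG_m\to\int h\,dG_\infty$. Proposition 3.1 in the arXiv version of [10] should therefore be read with $h\in L^1(\widehat G)$.

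### 4.2 Normal mixtures

For the normal kernel, $\Lambda^{-1}(u)=\sqrt{2u}/\sigma$. A gamma start with rate $b$ has $u(x)=bx$, and Theorem 2 gives $V(x)=2\sqrt{2b}\,x^{3/2}/(3\sigma)$.

In Theorem 3, $\sigma=\tau=1$ gives $\rho^2=(\sqrt5-1)/2$. The simulations in [3] include $\sigma=0.1$ with a standard normal mixing distribution. If that true distribution were used as the start, the draws would have $\rho^2\approx0.095$.

The table lists the leading term of $-\log G(x,\infty)$. The last column is (1), with the same start as base measure.

| Kernel, start | Start | BBM draw | Dirichlet process draw |
|---|---|---|---|
| Exponential, Pareto | $a\log x$ | $\dfrac{a(\log x)^2}{2\log\log x}$ | $x^{a+o(1)}$ |
| Normal, gamma | $bx$ | $\dfrac{2\sqrt{2b}}{3\sigma}\,x^{3/2}$ | $e^{(b+o(1))x}$ |
| Normal, normal | $\dfrac{x^2}{2\tau^2}$ | $\dfrac{x^2}{2\rho^2}$ | $e^{(1+o(1))x^2/(2\tau^2)}$ |

## 5 Summary and Discussion

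In each of these examples the BBM draws have a tail strictly between that of the start and that of the Dirichlet process. The upper and lower bounds agree in the leading constant of the logarithm, and they hold for every sample size $n$.

Theorem 1 also limits what can be gained by a better start or a different step size. Consider a scale kernel as in that theorem, and a true mixing distribution with tail index $0<a<\kappa$. Even when the algorithm starts at the truth, the posterior for the tail index is a point mass strictly above $a$, for $\eta_m=1/m$ and for every other step sequence covered with $c>0$. Steps with $m\eta_m\to0$ preserve the index. By Lemma 1, however, they give $G_\infty(A)$ a posterior variance of $o(1/n)$, below the order of the Bayesian bootstrap.

These statements concern the limit of recursion (2). A run stopped at a finite time keeps the tail index of its start, so what a simulation shows about the far tail depends on where it is stopped. We have not treated the version of the BBM with finitely many moving atoms. Exact tails also remain open for step sizes other than $1/m$, and for slowly varying $u$.
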